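# Amalgamation for binary signatures: large counterexamples and small certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Knäuer, and Starke decide the syntax of their logic ASNP by testing amalgamation for a class of binary structures. If the forbidden substructures have at most $m$ elements and there are $\ell$ types of pairs, their test inspects diagrams of size up to $(m-2)\ell$. We study how far it can be improved. The size bound is essentially optimal. Moreover, already for $m=3$, amalgamation is not definable from the table of allowed triangles in fixed-point logic with counting: in counting logic it needs $\Omega(\sqrt{\log \ell})$ variables. For $m=3$ this is tight up to a polynomial, because every failure of amalgamation is witnessed by a diagram of size $O(\log\ell)$ or by a certificate on four points. It follows that the syntax of three-variable ASNP is $\Pi_3^p$-complete, where the previous upper bound was coNEXPTIME, and that normal representability of finite relation algebras is decidable in quasi-polynomial time. For each fixed $m>3$ we obtain an algorithm that is subexponential in $\ell$.

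## 1 Introduction

Feder and Vardi [8] asked which fragments of existential second-order logic have a complexity dichotomy. Bodirsky, Knäuer, and Starke [5] proposed the candidate *Amalgamation SNP (ASNP)*, whose sentences quantify over binary relations that range over an amalgamation class. To show that this syntax is decidable, they prove that a binary class without the *Amalgamation Property (AP)* has a counterexample of size at most $(m-2)\ell$. Here $m$ bounds the size of the forbidden substructures and $\ell$ is the number of types of pairs. The decidability itself goes back to Lachlan [13].

Searching for such a counterexample places the problem in $\Pi_2^p$ if the forbidden substructures are listed [1], and in coNEXPTIME if the class is given by a universal sentence [16]. The latter is still the upper bound quoted in [17]. Rydval [16] proved $\Pi_3^p$-hardness using sentences with three variables. The case $m=3$ also decides whether a finite relation algebra has a *normal representation* [11]. The known algorithm for this takes exponential time [4], and such algebras are the subject of recent complexity classifications [6].

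In this paper we investigate the limits of the test. The bound on counterexamples is essentially attained (Section 3.1), so a faster algorithm has to use other witnesses. These cannot be too simple. We construct pairs of classes with $m=3$, one with the AP and one without, whose tables of allowed triangles agree in counting logic with $\Omega(\sqrt{\log\ell})$ variables (Section 3.2).

Our main theorem shows that for $m=3$ this is the only obstacle, up to a polynomial. If all diagrams of size $O(\log \ell)$ amalgamate, then the AP is equivalent to a condition on configurations of four points (Section 4.3). For larger fixed $m$ we prove a weaker version, with $\ell^\varepsilon$ in place of $\log\ell$ (Section 4.4). Section 5 contains the algorithmic consequences. We do not settle the complexity for sentences with more than three variables.

The example in Section 3.1 is a familiar colouring class, known for $m=3$ from Monk algebras [12]. The parity construction adapts the idea of Cai, Fürer, and Immerman [7]; parity also makes amalgamation fail at a prescribed dimension in work of Hart and Shelah [9]. Our certificates are modelled on the majority arguments of Baker and Pixley [2] and on Gilmore's criterion for conformal hypergraphs [3]. The new step is to construct a certificate from a smallest counterexample.

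## 2 Networks and Diagrams

All signatures are finite and relational, with arities at most two. Logarithms have base 2. Let $\mathcal C$ be a class of finite structures that is closed under isomorphisms and induced substructures and has a non-empty member. It has the AP if any two members that agree on their intersection embed into a third member by maps that agree on this intersection.

We call $\mathcal C$ *$m$-bounded* if it contains every finite structure all of whose substructures with at most $m$ elements lie in $\mathcal C$. We always assume $m\ge3$. The finite models of a universal sentence with $m$ variables form an $m$-bounded class.

The *type* of a pair $(a,b)$ is the set of atomic formulas in $x,y$, including $x=y$, that it satisfies. Let $T$ be the set of types that occur in $\mathcal C$, and let $\ell:=|T|$. Types containing $x=y$ are *identity types*.

A *network* on a finite set $V$ of *nodes* is a map $N\colon V^2\to T$ for which there are $\mathfrak A\in\mathcal C$ and $g\colon V\to A$ such that $N(u,v)$ is the type of $(g(u),g(v))$ for all $u,v$. The map $g$ need not be injective. Two networks *agree* if they coincide on their common nodes. An *amalgam* of them is a common extension to the union of their node sets.

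A *diagram* over $Y$ is a pair $D=(P,Q)$ of agreeing networks on $Y\cup\{p\}$ and $Y\cup\{q\}$, where $p,q$ are distinct nodes outside $Y$. Its *size* is $|Y|$. Its restriction to $Z\subseteq Y$, keeping $p$ and $q$, is denoted by $D|_Z$. The diagram *blocks* $t\in T$ if it has no amalgam $N$ with $N(p,q)=t$. It *fails* if it blocks every type.

**Lemma 1.** *Let $\mathcal C$ be $m$-bounded.*

1. *A map $V^2\to T$ is a network if and only if its restrictions to at most $m$ nodes are networks.*
2. *If $D$ blocks $t$, then $D|_Z$ blocks $t$ for some $Z$ with $|Z|\le m-2$.*
3. *If no diagram of size less than $h$ fails, then any two agreeing networks with at most $h+1$ nodes in total have an amalgam.*
4. *$\mathcal C$ has the AP if and only if any two agreeing networks have an amalgam, and this holds if and only if no diagram fails.*

*Proof.* (1) The restrictions to three nodes show that being joined by an identity type is an equivalence relation compatible with the map. The quotient is a structure whose substructures with at most $m$ elements lie in $\mathcal C$.

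(2) The value $t$ at $(p,q)$ determines a unique candidate for an amalgam. By (1) it has a restriction to at most $m$ nodes that is not a network. These nodes include $p$ and $q$.

(3) Add the missing nodes of the second network to the first, one at a time. For each new node, choose its missing types one at a time. Every step amalgamates a diagram of size at most $h-1$.

(4) The first equivalence follows by passing between networks and their quotients. The second follows from (3). ∎

Parts (2) and (4) give the bound $(m-2)\ell$ of [5].

The *type structure* of $\mathcal C$ has domain $T$, a unary relation for the identity types, and the ternary relation of *allowed triangles*. These are the triples $(N(x,y),N(y,z),N(x,z))$ for nodes $x,y,z$ of a network $N$. If $\mathcal C$ is 3-bounded, a map $V^2\to T$ is a network exactly if all loops carry identity types and all triples of nodes, with repetitions, give allowed triangles. So in this case the AP is a property of the type structure.

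## 3 Lower Bounds

### 3.1 Large Counterexamples

**Proposition 1.** *For all $m,\ell\ge3$ there is an $m$-bounded class with $\ell$ types whose smallest failing diagram has size $(m-2)(\ell-1)+1$.*

*Proof.* Take the complete graphs with edge colours $1,\dots,\ell-1$ and no monochromatic $K_m$.

In a failing diagram no node of $Y$ is joined to $p$ or $q$ by the identity type, since such a node would yield an amalgam. So blocking the colour $t$ requires a $t$-coloured clique $Z_t$ of size $m-2$ that is joined to $p$ and $q$ in colour $t$. These cliques are disjoint. Blocking the identity type requires a further node $w$ with different colours towards $p$ and $q$.

Conversely, such a diagram exists. Join $Z_s$ to $Z_t$ in colour $\min(s,t)$. Join $w$ to $Z_t$ in the colour that cyclically follows $t$, to $p$ in colour 1, and to $q$ in colour 2. On either side, all $t$-coloured edges that avoid $Z_t$ contain $w$, and $w$ has no $t$-coloured edge into $Z_t$. Hence $t$-coloured cliques have at most $m-1$ nodes. ∎

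### 3.2 A Parity Construction

Let $n\ge4$, and call the elements of $[n]=\{1,\dots,n\}$ *sorts*. For sorts $i,j$, possibly equal, let $\Delta_{ij}$ be the set of three-element subsets of $[n]$ that contain $i$ and $j$. Fix a map $c$ from the two-element subsets of $[n]$ to $\mathbb F_2$. A *label for $(i,j)$* is a map $f\colon\Delta_{ij}\to\mathbb F_2$ such that

- if $i\ne j$, then $\sum_{\delta\in\Delta_{ij}}f(\delta)=c(\{i,j\})$;
- if $i=j$, then $\sum_{\delta\in\Delta_{iu}}f(\delta)=0$ for every $u\neq i$.

In a structure of the class $\mathcal C_c$, each element has a sort, and each pair $(x,y)$ has a label $f_{xy}$ for its pair of sorts. The signature has one binary symbol for each triple $(i,j,f)$. We require
$$f_{xy}(\delta)+f_{yz}(\delta)+f_{xz}(\delta)=0 \tag{$*$}$$
for all $x,y,z$, not necessarily distinct, and all three-element sets $\delta$ that contain their sorts. We also require that distinct elements of the same sort have a non-zero label.

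The class is 3-bounded. Its types are the triples $(i,j,f)$, so $\ell\le 2^{n^2}$. Equation $(*)$ implies $f_{xx}=0$ and $f_{xy}=f_{yx}$. It also implies that two nodes of the same sort with label $0$ have the same labels towards all other nodes. Hence the networks are exactly the labelled node sets that satisfy $(*)$.

Write $\mathcal C^0_n$ for the class with $c=0$, and $\mathcal C^1_n$ for the class where $c$ is non-zero exactly at $\{1,2\}$.

**Lemma 2.** *The class $\mathcal C^0_n$ has the AP. The smallest failing diagram of $\mathcal C^1_n$ has size $n-2$.*

*Proof.* Consider a diagram over $Y$ in which $p$ and $q$ have sorts $i$ and $j$. Let $U$ be the set of sorts that occur in $Y$, and let $\delta\in\Delta_{ij}$. If some $y\in Y$ has its sort in $\delta$, then $(*)$ forces
$$f_{pq}(\delta)=f_{py}(\delta)+f_{yq}(\delta).$$
This value does not depend on $y$, as one sees by adding $(*)$ for $(p,y,y')$ and $(q,y,y')$. All other values are free. An amalgam exists exactly if the free values can be chosen so that $f_{pq}$ is a label.

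**Case 1:** $i\in U$ or $j\in U$. Say that $y$ has sort $i$. Then $y$ forces all values. Adding the label conditions for $f_{py}$ and $f_{yq}$ gives those for $f_{pq}$.

**Case 2:** $i=j\notin U$. View $f_{pq}$ as a graph on $[n]\setminus\{i\}$. It is a label if all degrees are even. The forced values are those of the pairs that meet $U$, and a vertex $u\in U$ has degree $c(\{i,u\})+c(\{i,u\})=0$ modulo 2. Set the free values to zero. The vertices of odd degree are even in number and lie outside $U$, so we can add a perfect matching on them.

**Case 3:** $i\neq j$ and $i,j\notin U$. If some further sort is missing from $U$, then there is a free value, and we use it to obtain the required sum. Otherwise choose one node of each sort, including $p$ and $q$, and add up $(*)$ over all triples of distinct chosen nodes. The result is that $\sum_\delta f_{pq}(\delta)$ equals the sum of $c$ over all pairs other than $\{i,j\}$. Thus $f_{pq}$ is a label if and only if the sum of all values of $c$ is zero.

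So no diagram of $\mathcal C_n^0$ fails, and a failing diagram of $\mathcal C_n^1$ has size at least $n-2$. To attain this size, let $p,q$ have sorts $1,2$, take one node of each other sort, and let all given labels be zero. ∎

Let $C^k$ denote first-order logic with counting quantifiers and $k$ variables.

**Theorem 1.** *If $n\ge2k+4$, then the type structures of $\mathcal C^0_n$ and $\mathcal C^1_n$ satisfy the same $C^k$-sentences.*

*Proof.* A *shift* $\gamma$ consists of maps $\gamma_{ij}=\gamma_{ji}\colon\Delta_{ij}\to\mathbb F_2$ such that $\gamma_{ii}=0$ and
$$\gamma_{ij}(\delta)+\gamma_{ju}(\delta)+\gamma_{iu}(\delta)=0\quad\text{for every three-element set }\delta=\{i,j,u\}.$$
The map $(i,j,f)\mapsto(i,j,f+\gamma_{ij})$ preserves and reflects $(*)$ and the identity types. It sends the labels for $(i,j)$ in $\mathcal C^0_n$ bijectively to those in $\mathcal C^1_n$, unless $i\ne j$ and $\sum_\delta\gamma_{ij}(\delta)$ differs from the value of $c$ at $\{i,j\}$ in $\mathcal C_n^1$. In that case we call $\{i,j\}$ *bad* for $\gamma$.

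Suppose that $\{a,b\}$ is the only bad pair, and let $a'\notin\{a,b\}$. Flipping both $\gamma_{ab}$ and $\gamma_{aa'}$ at $\{a,b,a'\}$ gives a shift whose only bad pair is $\{a,a'\}$.

By Hella's theorem [10], it suffices to show that Duplicator wins the bijective $k$-pebble game. She maintains a shift $\gamma$ with two properties:

- it maps each pebbled type to its partner;
- it has exactly one bad pair $\{a,b\}$, and neither $a$ nor $b$ is a sort of a pebbled type.

Such a position is a partial isomorphism. She starts with $\gamma=0$.

Suppose that Spoiler lifts a pebble. For each $(i,j)$, Duplicator chooses distinct sorts $a',b'$ that differ from $a,b,i,j$ and from the at most $2k-2$ sorts of the remaining pebbled types. She moves the bad pair from $\{a,b\}$ through $\{a,a'\}$ to $\{a',b'\}$. The resulting shift $\gamma^{ij}$ acts like $\gamma$ on the pebbled types, and it is a bijection on the labels for $(i,j)$. She plays the union of these bijections. If Spoiler pebbles a type with sorts $(i,j)$, she continues with $\gamma^{ij}$. ∎

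Over finite structures, a sentence of fixed-point logic with counting cannot separate $C^k$-equivalent structures once $k$ is large enough [15]. Together with $\ell\le2^{n^2}$, this gives the following.

**Corollary 1.** *The AP of 3-bounded classes is not definable on their type structures in fixed-point logic with counting. A $C^k$-sentence that defines it for all such classes with at most $\ell$ types has $k\in\Omega(\sqrt{\log\ell})$.*

## 4 Certificates

In this section $\mathcal C$ is an $m$-bounded class.

### 4.1 Majority Certificates

Let $K$ be a network on $\{p\}\cup\{q_j\mid j\in J\}$, let $D=(P,Q)$ be a diagram over $Z$, and let $\emptyset\neq I\subseteq J$. We say that $D$ *fits $K$ at $I$* if there is a network on $Z\cup\{p\}\cup\{q_j\mid j\in I\}$ that agrees with $K$ and with $P$, and that for each $j\in I$ agrees with $Q$ when $q$ is renamed to $q_j$. These conditions prescribe every value of that network.

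**Definition 1.** An *$r$-certificate* is a network $K$ on $\{p\}\cup\{q_j\mid j\in J\}$, with $|J|=r$, that has the following property. For every $t\in T$, some diagram of size at most $m-2$ blocks $t$ and fits $K$ at a set $I$ with $|J\setminus I|<r/(m-1)$.

For $m=r=3$, this is a network on four nodes such that every type is blocked by a diagram of size at most one that fits at two of the three nodes $q_j$.

**Lemma 3.** *If $\mathcal C$ has an $r$-certificate, then it does not have the AP.*

*Proof.* Suppose that $\mathcal C$ has the AP. For each type $t$, choose a diagram $D_t=(P_t,Q_t)$ over $Z_t$ and a set $I_t$ as in the definition, with the sets $Z_t$ pairwise disjoint. Any $m-1$ of the sets $I_t$ have a common element.

Amalgamate $K$ successively with the networks which witness that $D_t$ fits $K$ at $I_t$. We obtain a network $M$ on the nodes of $K$ together with $Y:=\bigcup_t Z_t$.

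Define $Q$ on $Y\cup\{q\}$ to be $M$ on $Y$ and $Q_t$ on $Z_t\cup\{q\}$. The types $Q_t(q,q)$ coincide because any two sets $I_t$ intersect. A set of at most $m$ nodes that contains $q$ meets at most $m-1$ of the sets $Z_t$. Choose $j$ in all the corresponding sets $I_t$, or in any one $I_t$ if there are none. On this set of nodes, $Q$ is a restriction of $M$ with $q_j$ renamed to $q$. Hence $Q$ is a network by Lemma 1(1).

The diagram formed by $Q$ and the restriction of $M$ to $Y\cup\{p\}$ restricts to $D_t$ for every $t$. So it fails, a contradiction. ∎

### 4.2 Chains

Now suppose that $\mathcal C$ does not have the AP. Fix a failing diagram $D=(P,Q)$ over $Y$ of the least possible size $h$. By Lemma 1(3) we can amalgamate as long as at most $h+1$ nodes are involved. To make room for several copies of $q$ we therefore have to omit part of $Y$. We move the omitted part along a path.

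Let $R_1,\dots,R_k$ be pairwise disjoint subsets of $Y$, each of size $s$. Write $R[i,j]$ for the union of the $R_u$ with $u$ between $i$ and $j$ inclusive, in either order. A *chain for $J\subseteq[k]$* is a sequence of networks $N_1,\dots,N_k$, where $N_i$ has the nodes $(Y\setminus R_i)\cup\{p\}\cup\{q_j\mid j\in J\}$, such that

- each $N_i$ agrees with $P$, and consecutive networks agree;
- for $j\in J$, the network $N_i$ coincides on $(Y\setminus R[i,j])\cup\{q_j\}$ with $Q$, with $q$ renamed to $q_j$.

All the $N_i$ induce the same network $K$ on $\{p\}\cup\{q_j\mid j\in J\}$. The restrictions of $P$ form a chain for $J=\emptyset$.

**Lemma 4.** *Let $N_1,\dots,N_k$ be a chain for $J$.*

1. *If $|J|<s$ and $j\in[k]\setminus J$, then the $N_i$ extend to a chain for $J\cup\{j\}$.*
2. *If $\emptyset\ne I\subseteq J$ and $Z\subseteq Y\setminus R[\min I,\max I]$, then $D|_Z$ fits $K$ at $I$.*

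*Proof.* (1) Let $N'_j$ be an amalgam of $N_j$ and the restriction of $Q$ to $(Y\setminus R_j)\cup\{q\}$, with $q$ renamed to $q_j$. Now work outwards from $j$ in both directions. Suppose that $N'_i$ is defined and that $i'$ is the next index. Delete $R_{i'}$ from $N'_i$. The result agrees with $N_{i'}$, and we let $N'_{i'}$ be an amalgam of the two.

Each amalgam has $h-s+|J|+2\le h+1$ nodes, so it exists. The step from $i$ to $i'$ keeps the types between $q_j$ and all nodes outside $R_i\cup R_{i'}$. This gives the second condition on chains.

(2) Restrict $N_{\min I}$. ∎

### 4.3 Forbidden Triangles

A type between two copies of $q$ can conflict with only logarithmically many nodes of a random path, because there are only $\ell$ types. This lets us place a third copy between the two.

**Theorem 2.** *A 3-bounded class with $\ell$ types lacks the AP if and only if some diagram of size less than $6\lfloor\log\ell\rfloor+18$ fails or the class has a 3-certificate.*

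*Proof.* One direction follows from Lemma 1(4) and Lemma 3. For the other, let $k:=\lfloor\log\ell\rfloor+3$, take $D$ as in Section 4.2, and suppose that $h\ge6k$.

For $e\in T$, let $B(e)$ be the set of all $y\in Y$ for which there is no network on $\{y,q',q''\}$ that has the value $e$ at $(q',q'')$ and agrees with $Q$ under both renamings of $q$.

**Claim 1.** There is $S\subseteq Y$ with $|S|=3k$ such that $B(e)\subseteq S$ implies $|B(e)|\le k-3$.

Choose $S$ uniformly at random. A fixed set with at least $k-2$ elements lies in $S$ with probability at most
$$(3k/h)^{k-2}\le 2^{-(k-2)}<1/\ell.$$
The claim follows by a union bound over $e\in T$.

Partition $S$ into sets $R_1,\dots,R_k$ of size three. By Lemma 4(1) there is a chain for $\{1,k\}$. Let $e$ be its type at $(q_1,q_k)$. By Lemma 4(2) we have $B(e)\subseteq S$, so $|B(e)|\le k-3$. Hence there is an index $i$ with $1<i<k$ and $R_i\cap B(e)=\emptyset$. Extend the chain to one for $\{1,i,k\}$, and let $K$ be its network on $\{p,q_1,q_i,q_k\}$.

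**Claim 2.** For every $y\in Y$, the diagram $D|_{\{y\}}$ fits $K$ at two of the three indices.

If $y\notin R[1,i]$, it fits at $\{1,i\}$. If $y\notin R[i,k]$, it fits at $\{i,k\}$. Otherwise $y\in R_i$, and we show that it fits at $\{1,k\}$. Since the class is 3-bounded, it suffices to check the four triples in $\{y,p,q_1,q_k\}$.

- The triple $\{p,q_1,q_k\}$ lies in $K$.
- The triples $\{y,p,q_1\}$ and $\{y,p,q_k\}$ are networks by Lemma 4(2), since $y\notin R_1\cup R_k$.
- The triple $\{y,q_1,q_k\}$ is a network because $y\notin B(e)$.

This proves Claim 2. By Lemma 1(2), every type is blocked by some $D|_{\{y\}}$. So $K$ is a 3-certificate. ∎

Theorem 2 and Corollary 1 match up to a polynomial.

**Corollary 2.** *On the type structures of 3-bounded classes with at most $\ell$ types, the AP is defined by a first-order sentence with $O(\log^2\ell)$ variables. The size bound in Theorem 2 cannot be replaced by $o(\sqrt{\log\ell})$, even if we allow $r$-certificates for all $r$ up to any fixed constant.*

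*Proof.* A network with $v$ nodes is described by $v^2$ variables, which gives the first statement. For the same reason, the existence of an $r$-certificate is expressible with a number of variables that depends only on $r$. The class $\mathcal C^0_n$ has no certificate, by Lemmas 2 and 3. By Theorem 1, for large $n$ the class $\mathcal C^1_n$ has no $r$-certificate either. Its smallest failing diagram has size $n-2\ge\sqrt{\log\ell}-2$. ∎

### 4.4 Larger Forbidden Substructures

**Theorem 3.** *For all $m\ge3$ and $\varepsilon>0$ there is a constant $h_0$ with the following property. An $m$-bounded class with $\ell$ types lacks the AP if and only if some diagram of size less than $\max(h_0,\ell^\varepsilon)$ fails or the class has a $2m^2$-certificate.*

*Proof.* Put $r:=2m^2$ and $d:=\lceil2(m+1)^2/\varepsilon\rceil$. By Ramsey's theorem there is $k$ such that every colouring of the $(m+2)$-element subsets of $[k]$ with $2^{m+1}$ colours has a homogeneous set of size $\max(r,m+2d+2)$. Let $h_0:=(2mk^2)^2$. Take $D$ as in Section 4.2 and suppose that $h\ge\max(h_0,\ell^\varepsilon)$. As before, it suffices to construct a certificate.

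For a network $L$ on $\{p,q_1,\dots,q_m\}$, let $\mathcal H_L$ be the family of sets $Z\subseteq Y$ with $|Z|\le m$ such that $D|_Z$ does not fit $L$ at $[m]$. A *transversal* of $\mathcal H_L$ is a set that meets all its members.

**Claim 1.** There is $S\subseteq Y$ with $|S|=k^2$ such that, for every $L$, each minimal transversal of $\mathcal H_L$ contained in $S$ has at most $d$ elements.

There are at most $m^v$ minimal transversals of size $v$. Indeed, each is found in $v$ steps by repeatedly choosing an element of the first member that has not yet been met. There are at most $\ell^{(m+1)^2}$ networks $L$. So a uniformly random $S$ violates the claim with probability at most
$$\ell^{(m+1)^2}\sum_{v>d}\Big(\frac{mk^2}{h}\Big)^{v}<\ell^{(m+1)^2}h^{-d/2}\le1 .$$

Partition $S$ into sets $R_1,\dots,R_k$ of size $k$. Take a chain for $[k]$, with network $K$. Let $I\subseteq[k]$ have $m$ elements, and let $L$ be the restriction of $K$ to $p$ and the $q_j$ with $j\in I$, renumbered in order. By Lemma 4(2), the set $R[\min I,\max I]$ is a transversal of $\mathcal H_L$. Choose a minimal transversal $X(I)$ inside it. Then $|X(I)|\le d$, and $D|_Z$ fits $K$ at $I$ whenever $|Z|\le m$ and $Z\cap X(I)=\emptyset$.

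Colour a set $F=\{f_1<\dots<f_{m+2}\}$ by the set of positions $v\in[m+1]$ for which $X(F\setminus\{f_v,f_{v+1}\})$ meets $R[f_v,f_{v+1}]$. Let $H$ be a homogeneous set of the size above.

**Claim 2.** The colour of $H$ is the empty set.

Suppose that it contains $v$. Let $I$ consist of the $v-1$ smallest and the $m-v+1$ largest elements of $H$. The remaining elements of $H$ contain $d+1$ disjoint pairs $a<b$ of consecutive elements. The corresponding sets $R[a,b]$ are disjoint, and $X(I)$ meets each of them. This contradicts $|X(I)|\le d$.

Let $J\subseteq H$ have $r$ elements. For $y\in R[\min J,\max J]$, choose consecutive elements $a<b$ of $J$ with $y\in R[a,b]$, and put $E(y):=\{a,b\}$. For all other $y\in Y$ put $E(y):=\emptyset$. Then $y\notin X(I)$ for every $m$-element set $I\subseteq J\setminus E(y)$. This follows from Claim 2 in the first case, and from $X(I)\subseteq R[\min I,\max I]$ in the second.

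For a type $t$, choose $Z$ with $|Z|\le m-2$ such that $D|_Z$ blocks $t$. Put $I_t:=J\setminus\bigcup_{y\in Z}E(y)$. Then
$$|J\setminus I_t|\le2(m-2)<r/(m-1)\qquad\text{and}\qquad |I_t|\ge m.$$
The diagram $D|_Z$ fits $K$ at every $m$-element subset of $I_t$, and therefore at $I_t$ by Lemma 1(1). So the restriction of $K$ to $p$ and the $q_j$ with $j\in J$ is an $r$-certificate. ∎

## 5 Application: Deciding Amalgamation

**Corollary 3.** *Fix $m$, and let an $m$-bounded class be given by the list of its networks with at most $m$ nodes. The AP can be decided in time $2^{O(\ell^\varepsilon)}$ for every $\varepsilon>0$, and in time $\ell^{O(\log^2\ell)}$ if $m=3$.*

*Proof.* For fixed $m$ and $r$, the existence of an $r$-certificate can be tested in time polynomial in $\ell$. There are at most $\ell^{(v+2)^2}$ diagrams of size $v$. Apply Theorem 2, or Theorem 3 with $\varepsilon/3$. ∎

In particular, for fixed $m$ and this form of input, the problem is neither NP-hard nor coNP-hard unless the Exponential Time Hypothesis fails.

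A finite relation algebra has a normal representation exactly if its consistent atomic networks have the AP [11]; see also [4]. These are the networks of a 3-bounded class whose types are the atoms. Hence the existence of a normal representation can be decided from the atom structure in quasi-polynomial time.

We return to ASNP. A sentence of this logic existentially quantifies binary relation symbols $\rho$. Its first-order part is a universally quantified, equality-free conjunction of $\rho$-formulas and of implications from an input atom to a $\rho$-formula. The conjuncts without input symbols must define an amalgamation class [5, Definition 2].

We speak of a *three-variable* sentence if each of these conjuncts has at most three variables. The implications are unrestricted. Three-variable ASNP expresses every finite-domain constraint satisfaction problem, and also that of every first-order reduct of $(\mathbb Q;<)$ with finite signature. The following elementary example shows that it is not contained in monadic second-order logic (MSO). This confirms a belief stated in [5, Section 7], although not for the Betweenness problem suggested there.

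*Example 1.* Ask for an equivalence relation $\approx$ such that
$$S(x,x',y,y')\Rightarrow(x\approx y\Rightarrow x'\approx y'),\qquad E(x,y)\Rightarrow x\approx y,\qquad F(x,y)\Rightarrow x\not\approx y.$$
Consider a word $a^ub^v$, where $u,v\ge1$, with positions $x_1,\dots,x_u,y_1,\dots,y_v$. Let $S$ consist of all tuples $(x_i,x_{i+1},y_j,y_{j+1})$, and put $E=\{(x_1,y_1)\}$ and $F=\{(x_u,y_v)\}$. These relations are first-order definable in the word, and the instance is satisfiable exactly if $u\neq v$. An equivalent MSO sentence would make $\{a^ub^v\mid u\ne v\}$ regular, by the theorem of Büchi, Elgot, and Trakhtenbrot [14].

**Theorem 4.** *Deciding the AP for universal sentences with three variables and arities at most two is $\Pi_3^p$-complete. So is deciding whether a given three-variable sentence is in ASNP.*

*Proof.* The remaining conditions in the definition of ASNP can be checked in polynomial time, so we only consider the AP.

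A type is described by linearly many bits. Hence $\log\ell$ is at most linear in the length of the sentence, and we can test in polynomial time whether a given map is a network. By Theorem 2, the AP fails exactly if one of the following holds:

- there is a diagram of polynomial size that blocks all types;
- there is a network on four nodes such that for all types there is a diagram of size at most one as in Definition 1.

Both conditions are in $\Sigma_3^p$.

Hardness is due to Rydval [16], and we recall his reduction. Given a quantified Boolean formula $\forall\bar a\,\exists\bar b\,\forall\bar c\ \psi(\bar a,\bar b,\bar c)$, take the sentence
$$\forall x,y,z\ \big(L(y)\wedge R(z)\wedge E(x,y)\wedge E(x,z)\Rightarrow\psi(\bar A(y),\bar B(y,z),\bar C(x))\big).$$
It is equality-free, and its unary symbols can be replaced by loops of binary symbols.

Suppose that the formula is true. Given two one-point extensions of a model by $p$ and $q$, put no $E$-edges between $p$ and $q$. Let $\bar B(p,q)$ be a winning answer to $\bar A(p)$, and let $\bar B(q,p)$ be a winning answer to $\bar A(q)$. A triple that contains $p$ and $q$ and satisfies the premise has $\{y,z\}=\{p,q\}$. So the result is a model.

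Suppose that the formula is false at $\bar a$. Let $p$ be the only element of $L$, with $\bar A(p)=\bar a$, and let $q$ be the only element of $R$. For each $\bar c$ add an element $x$ with $\bar C(x)=\bar c$, $E(x,p)$, and $E(x,q)$. Both sides are models, since each lacks $L$ or $R$, and the diagram fails. ∎

## 6 Conclusion and Open Problems

The counterexamples used in the amalgamation test of [5] cannot be made substantially smaller, and for the general case of forbidden triangles no test with a bounded number of variables replaces them. For forbidden triangles, a polylogarithmic number of variables is necessary and sufficient, and the syntax of three-variable ASNP is $\Pi_3^p$-complete. We leave the following questions open.

1. Does Theorem 3 hold with a polylogarithmic bound for $m\ge4$? For sentences with four or more variables, the complexity still lies between $\Pi_3^p$ and coNEXPTIME.
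2. Is the optimal size bound in Theorem 2 of order $\sqrt{\log\ell}$, of order $\log\ell$, or in between?
3. Can the existence of a normal representation be decided in polynomial time? By Corollary 1, an algorithm for 3-bounded classes cannot be expressed in fixed-point logic with counting.
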